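# Reserve and Split: Optimal Load until Wipe-Out for Low-Overlap Shard Placements under Random Failures

Claude

*Autonomous unpublished manuscript*

## Abstract

A data-parallel training job that stores each of its $N$ shards on $r$ of its $N$ groups can run through failures until some shard loses its last host. SPARe does this at a computation overhead of $2\sim3\times$. We determine how small the overhead can be. After $k$ failures, some survivor must carry a load of at least $N/(N-k)$. We prove that, under uniformly random failures, this bound is with high probability attained **exactly, at every $k$ before the first wipe-out**. The result holds for every regular placement with $r\le N^{\delta}$, pairwise overlap $\lambda\le\delta r$ and conductance at least $C\sqrt{\lambda/r}$, where $\delta$ and $C$ are absolute constants. Without the conductance assumption, a simple rule comes within a factor $1+O(\sqrt{\lambda/r})$, and at almost every failure it moves only the failed group's work. For $\lambda=1$ and $r=\Theta(\log N)$, both square roots are sharp. These statements treat shards as divisible; with whole shards, the exact result gives $\lceil N/(N-k)\rceil$ stacks. Finally, in a fluid model with exponential failures and $r\to\infty$, we obtain the asymptotically optimal time-to-train over all schemes that store $r$ shards' worth of data per group and move no data between restarts.

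## 1. Introduction

The failure rate of a training cluster grows with its size (Kokolis et al., 2024). On the largest clusters now planned, a global restart may take longer than the gap between failures. A job then has to continue on the hardware that remains.

Traditional replication does so by computing every shard $r$ times (Ferreira et al., 2011). SPARe (Lee et al., 2026) stores every shard $r$ times, but lets each group compute only a short prefix of its stack, which it reorders after failures. Its overhead estimate rests on the claim that $\lceil N/(N-k)\rceil$ stacks suffice after $k$ failures. The supporting argument assumes $k/N\to0$. At the recommended redundancy $r\approx\log_2N$, however, about half of the groups fail before a restart.

A more basic question is also left open. Whole-shard stacks double the step time at the first failure. Splitting shards into micro-batches removes this rounding loss, but helps only if the stored copies let the work spread over *all* survivors. Near wipe-out, some shards have a single host and others have many, so it is unclear whether the work can spread that far.

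We show that it can. Our contributions are:

- **A hitting-time theorem.** For every regular placement with low overlap, $r\le N^\delta$ and weak expansion, perfect balance is with high probability lost at the same failure as the first shard (Thm. 4.2). We also show that the expansion requirement has the right order for $\lambda=1$ (Thm. 4.3).
- **A near-optimal rule that needs no expansion.** Reserve-and-Split has load within $1+O(\sqrt{\lambda/r})$ of optimal, and almost never moves work off a survivor (Thm. 4.1). It applies to SPARe's own placement in the same range of $r$.
- **The optimal time-to-train.** In a fluid model, with $r\to\infty$, this rule with planned restarts asymptotically matches a lower bound for all schemes with the same storage and no data migration (Thm. 4.6).

## 2. Background

### 2.1 Stacked Data Parallelism

There are $N$ model-parallel groups and $N$ shards, each of one unit of work. A *placement* gives shard $i$ a host set $H_i$ of $r$ groups, so that each group $w$ stores a set $T_w$ of $r$ shards. It has *overlap* $\lambda\ge1$ if $|H_i\cap H_j|\le\lambda$ and $|T_v\cap T_w|\le\lambda$ for all distinct pairs. SPARe uses the cyclic shifts of an optimal Golomb ruler, which have $\lambda=1$.

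The *overlap graph* on groups has weights $G(v,w)=|T_v\cap T_w|$ for $v\ne w$, and $G(v,v)=0$. For sets, $G(A,B)$ sums over $A\times B$. Every weighted degree is $D=r(r-1)$. The *conductance* is

$$\Phi=\min_{1\le|R|\le N/2}\frac{G(R,R^c)}{D|R|}.$$

### 2.2 Group Failures and Wipe-Out

Groups fail in uniformly random order, and $U_k$ is the set of survivors after $k$ failures. The *wipe-out time* $F$ is the first $k$ at which some $H_i\cap U_k$ is empty.

This model also covers heterogeneous and correlated failures. If group labels are assigned to hardware at random, and failures do not depend on the labels, then the order is uniform (with ties broken at random).

### 2.3 Load and Hall's Condition

An *assignment* splits each shard among its surviving hosts. Let $L(U)$ be the least possible maximum load on the survivor set $U$. Counting work gives

$$L(U_k)\ge \frac{N}{N-k}.\tag{1}$$

We use the weighted form of Hall's theorem. Maximum load $\ell$ is feasible if and only if, for every set $R$ of available groups, the shards whose available hosts all lie in $R$ have total mass at most $\ell|R|$.

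If a shard consists of $b$ indivisible micro-batches, integrality of flows shows that the optimal depth is $\lceil bL(U)\rceil$ micro-batches. SPARe's minimal all-reduce stack is the case $b=1$.

### 2.4 Equal Splitting: Simple yet Fragile

Suppose a fraction $p$ of the groups survives. If $pr\gg\log N$, every shard has about $pr$ hosts, and splitting it equally among them balances the load. But wipe-out comes only when $pr=O(\log N)$, and just before it some shard has a single host.

The placement matters too. If blocks of $r$ groups share the same $r$ shards, the last survivor of a block has load $r$. Some bound on overlap is therefore needed.

## 3. Reserve-and-Split

The question we address is the following.

> *Can a job mask every failure up to the first wipe-out while paying only for the hardware it has lost?*

### 3.1 Key Ideas

- **Average at the group.** The number of surviving hosts varies widely from shard to shard. A group's load, however, is a sum over $r$ shards, and low overlap makes the terms nearly independent.
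- **Reserve a group for each poor shard.** Shards with few surviving hosts form clusters of bounded size. Each can have a group of its own at little cost to the others.
- **Route the remaining error.** The overlap graph keeps its conductance, up to a constant, after failures. It can therefore carry away the small imbalance that is left.

### 3.2 Algorithm Flow

**Algorithm 1 (Reserve-and-Split).** The input is a survivor set $U$ with no wipe-out. Put $p=|U|/N$.

1. Let $d_i=|H_i\cap U|$. Call shard $i$ *poor* if $d_i<pr/2$.
2. Sort the poor shards by increasing $d_i$, breaking ties by index.
3. In that order, each poor shard reserves its lowest-indexed unreserved surviving host, and is assigned entirely to it.
4. Split every other shard equally among its unreserved surviving hosts.

The rule keeps no state and solves no flow problem. We call a failure *waste-free* if no survivor's share of any shard decreases. Then only the failed group's work moves.

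## 4. Theoretical Analysis

This section answers three questions:

- How close to (1) can the load stay until wipe-out?
- Which placements attain (1) exactly?
- What is the least possible time-to-train?

### 4.1 Load until Wipe-Out

Throughout, $\delta>0$ is a small absolute constant, $C$ is a large one, and $N$ is sufficiently large. Our standing assumption is

$$\lambda\le\delta r,\qquad r\le N^{\delta}.\tag{A}$$

Write $\varepsilon=\sqrt{\lambda/r}$.

**Theorem 4.1 (Near-Optimal Load for Every Placement).** *For every placement satisfying (A), the following hold with probability at least $1-N^{-\delta}$.*

*(a) For all $k<F$, Algorithm 1 succeeds on $U_k$, with maximum load at most*

$$\boxed{(1+C\varepsilon)\,\frac{N}{N-k}}.$$

*(b) All but a fraction $N^{-\delta}$ of the failures before wipe-out are waste-free.*

The proof bounds the clusters of poor shards and then applies a concentration inequality at each group. See App. B.2–B.3.

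For SPARe's placement with $r=\Theta(\log N)$, the ratio $N/(N-k)$ stays bounded until wipe-out, with high probability. Part (a) then shows that $\lceil N/(N-k)\rceil$ stacks suffice for all but $O(N/\sqrt r)$ values of $k<F$. This justifies SPARe's estimate of the all-reduce stack on average. Our main theorem removes the error entirely.

**Theorem 4.2 (Perfect Balance until Wipe-Out).** *For every placement satisfying (A) and $\Phi\ge C\varepsilon$, with probability at least $1-N^{-\delta}$,*

$$\boxed{L(U_k)=\frac{N}{N-k}\quad\text{for all }k<F}.$$

*On this event, for every $b\ge1$ and every $k<F$, the optimal depth with $b$ micro-batches per shard is $\lceil bN/(N-k)\rceil$.*

A union bound over all Hall obstructions would be too large. We instead recover every sparse cut of the survivors approximately from a short sample, and take the union bound over samples. See App. B.4–B.5.

**Theorem 4.3 (Sharpness).** *There is an infinite family of placements with $\lambda=1$, $r=\Theta(\log N)$ and $\Phi=\Omega(r^{-1/2})$ for which, with probability $1-o(1)$, some $k<F$ has*

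$$L(U_k)\ge\Big(1+\frac1{13\sqrt r}\Big)\frac N{N-k}.$$

So for $\lambda=1$, neither the error in Thm. 4.1 nor the hypothesis of Thm. 4.2 can be improved by more than a constant. See App. B.8.

Assumption (A) forces $r\ge1/\delta$. Smaller redundancies work under a girth condition on the bipartite incidence graph between shards and groups.

**Theorem 4.4 (Fixed Redundancy).** *Fix $r\ge3$ and $h>0$. Suppose the incidence graph has girth greater than $2r/h$, and every set $A$ of at most $N/2$ vertices on one side has at least $(1+h)|A|$ neighbors. Then, with probability $1-o(1)$, $L(U_k)=N/(N-k)$ for all $k<F$.*

Random regular bipartite graphs conditioned on large girth are standard examples. See App. B.6.

SPARe's cyclic construction can be kept, but its ruler should be spread over the whole cycle.

**Proposition 4.5 (Choice of Ruler).** *Fix $\alpha>0$ and let $r\le N^{1/5}$.*

*(a) Let $N$ be prime and $r\ge\alpha\ln N$. Choose $g_1,\dots,g_r\in\mathbb Z_N$ independently and uniformly, and put $H_i=i+\{g_1,\dots,g_r\}$. With probability $1-o(1)$, this is a placement with $\lambda=1$ and $\Phi\ge\phi(\alpha)>0$.*

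*(b) Let $N$ be even and $r\ge2\log_2N$, and use an optimal Golomb ruler. With probability $1-o(1)$, we have $F>N/2$, and at least three stacks are needed at $k=N/2$, where (1) gives two.*

See App. B.7.

### 4.2 Joint Optimization with Restarts

We use the following *fluid model*.

- Live groups, busy or idle, fail independently at rate $1/(Nm)$. Thus $m$ is the initial mean time between failures.
- With maximum load $\ell$, training advances at $1/\ell$ of its failure-free speed. Communication and work lost within a step are not charged.
- A global restart may be called at any time. It takes time $T_r$, which includes saving one checkpoint, and it revives all groups.

A *scheme of redundancy $r$* cuts the data into finitely many pieces of arbitrary sizes and stores at most $r$ units on each group. It moves no data between restarts. It may schedule work and encode gradients in any way, but in each step every piece must be processed by a live group that stores it.

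A scheme runs in independent, identically distributed epochs, each ending with a restart. Its normalized time-to-train $J$ is the expected length of an epoch, divided by the expected progress retained, measured in failure-free time.

Put $\rho=T_r/(Nm)$. Let $J^\star>1$ and $x^\star$ be defined by

$$\boxed{J^\star-\ln J^\star=1+\rho},\qquad x^\star=1-1/J^\star .$$

**Theorem 4.6 (Optimal Time-to-Train).** *In the fluid model, let $N\to\infty$ with $r\to\infty$, $r\le N^\delta$ and $T_r\ge m$. Define*

$$\boxed{J_r=\min_{0<x\le N^{-1/r}}\frac{\rho-\ln(1-x)}{x}}.$$

*Every scheme of redundancy $r$ has $J\ge(1-o(1))J_r$. On any placement with $\lambda=o(r)$, Algorithm 1 achieves $J\le(1+o(1))J_r$ by restarting after $\lfloor N\min\{x^\star,(rN)^{-1/r}\}\rfloor$ failures.*

*Moreover, $J_r\ge J^\star$, with equality exactly when $r\ge r^\star:=\ln N/\ln(1/x^\star)$.*

See App. B.9.

## 5. Performance Implications

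Lee et al. take $T_r=3600$ s and $m=300$ s. The table evaluates our formulas at these values, next to their best simulated results.

| $N$ | $J^\star$ | $r^\star$ | SPARe, simulated $J$ | SPARe, best $r$ |
|---|---|---|---|---|
| 200 | 1.39 | 4.2 | 2.92 | 9 |
| 600 | 1.21 | 3.7 | 2.49 | 8 |
| 1000 | 1.16 | 3.5 | 2.34 | 9 |

This is not a like-for-like comparison, and we ran no simulations. Theorem 4.6 is asymptotic, while their simulator also includes all-reduce time, patch computation and Weibull failures. The table shows the size of the gap that the theory suggests.

## 6. Related Works

**Fault-tolerant computation.** SPARe supplies our model and the Hall formulation. ReCycle (Gandhi et al., 2024) reroutes micro-batches from failed workers to their peers. Coded elastic computing (Yang et al., 2019) balances survivors using coded data for linear computations. Dau et al. (2019) introduced transition waste, and used finite geometries to obtain zero waste over a range of machine counts. Le Fèvre et al. (2019) optimize the number of failures to tolerate before reallocating a job that can redistribute its work. That is the trade-off behind $J^\star$. We show that a fixed placement attains it, and find the storage required.

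**Balanced allocation.** Perfect or nearly perfect balance is known when replicas are placed independently at random (Sanders et al., 2003; Czumaj et al., 2003). Aktaş and Soljanin (2023) compare structured placements under random demands. Our theorems apply to each fixed placement that meets the hypotheses, along the whole failure sequence.

**Random subgraphs.** For random *edge* deletion in dense regular bipartite graphs, Glebov et al. (2018) show that perfect matchings persist until a vertex is isolated. They also show that this can fail at lower density. We delete *vertices* on one side of a sparse graph. Ben-Shimon and Krivelevich (2007) study the expansion left after a vanishing fraction of vertices is deleted.

Handling low-degree vertices first by a small matching is a standard device in hitting-time proofs. Recovering a set from a sample follows Sapozhenko (1987) and Arora et al. (1999). Prop. 4.5(a) is a variant of the theorem of Alon and Roichman (1994).

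## 7. Conclusion

Under random failures, a low-overlap placement with weak expansion costs nothing in load beyond the lost groups, up to the moment a shard disappears. Without expansion, a stateless rule is nearly as good. In the fluid model, that rule is asymptotically optimal for its storage. Our constants are far from practical, and we have not bounded the movement needed to maintain *exact* balance.

## A. Notation

| Symbol | Meaning |
|---|---|
| $x,\ p,\ \psi$ | $k/N$, $\ 1-x$, $\ \ln(1/x)$ |
| $k_0$ | $\lfloor N^{1-0.9/r}\rfloor$, a likely upper bound on $F$ |
| $d_i$ | number of surviving hosts of shard $i$ |
| $\ell_w$ | $\sum 1/d_i$ over the non-poor shards $i\in T_w$ |
| $Z,\ z_i$ | set of reserved groups, and size of $H_i\cap Z$ |
| $K,\ \gamma$ | the constants $1000$ and $1/700$ |
| $C_1,C_2,C_3$ | absolute constants, independent of $\delta$ and $C$ |

## B. Proofs

### B.1 Probabilistic Tools

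A *$p$-random* set $U$ contains each group independently with probability $p=1-k/N$. Given $|U|=N-k$, it has the law of $U_k$. The integer $pN$ is both a mode and a median of $|U|$. Hence

$$\Pr(U_k\in\mathcal E)\le(N+1)\Pr(U\in\mathcal E)\tag{2}$$

for every event $\mathcal E$. If $\mathcal E$ is monotone in either direction, the factor $N+1$ can be replaced by $2$.

We use three further standard facts:

- A binomial or hypergeometric $X$ satisfies $\Pr(X\ge t)\le2^{-t}$ for $t\ge6\,\mathbb EX$.
- In a graph of maximum degree $\Delta$, at most $(e\Delta)^{a-1}$ connected $a$-sets contain a given vertex.
- We have $x\psi\le p$. In particular, $\psi\le2p$ when $p\le1/2$.

**Lemma B.1.** *Let $U$ be $p$-random, with $0<p<1$. Let weights $a_v\in[0,a]$ have sum $n$, and put $Y=\sum_{v\in U}a_v$. For $0\le u\le1$,*

$$\Pr(|Y-pn|\ge upn)\le2\exp\big(-u^2n\psi/(6a)\big).$$

*Proof.* For $p\le1/2$, use the Chernoff bound $2\exp(-u^2pn/(3a))$ and $\psi\le2p$.

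For $p>1/2$, use the Kearns–Saul inequality (Kearns and Saul, 1998; Berend and Kontorovich, 2013). It states that a Bernoulli($p$) variable $\xi$ satisfies, for all real $t$,

$$\mathbb Ee^{t(\xi-p)}\le\exp\Big(\frac{(2p-1)t^2}{4\ln(p/x)}\Big).$$

Since $x<1/2$, we have $-\ln p\le2x\ln2\le2x\psi$. This gives $\ln(p/x)\ge(2p-1)\psi$. Thus $\mathbb Ee^{t(Y-pn)}\le\exp(t^2an/(4\psi))$, and the tail is at most $2\exp(-u^2p^2n\psi/a)$. ∎

**Lemma B.2.** *If there are $n$ pairwise disjoint host sets of size at most $r$, then $\Pr(F>k)\le2\exp(-nx^r)$. Every placement has $n\ge N/r^2$ such sets, and satisfies $\Pr(F\le k)\le Nx^r$.*

*Proof.* In the $p$-random model, the disjoint sets are wiped out independently, each with probability at least $x^r$. Apply the monotone form of (2). A host set meets at most $r(r-1)$ others, so a greedy choice gives $n\ge N/r^2$. The last claim is a union bound. ∎

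### B.2 The Survivor Sets

Assume (A) in App. B.2–B.5. For $1\le k\le k_0$,

$$r\psi\ge0.9\ln N,\qquad pr\ge\tfrac12\min\{r,\,0.9\ln N\}\ge4K.\tag{3}$$

By Lemma B.1, a given shard is poor in a $p$-random set with probability

$$\pi\le2e^{-r\psi/24}\le2N^{-0.0375}\le\varepsilon.\tag{4}$$

Call two shards *near* if their distance in the incidence graph is at most $6$. A *cluster* is a connected component of the poor shards under this relation.

**Lemma B.3.** *With probability at least $1-N^{-1/4}$, we have $F\le k_0$, and the following hold for $U=U_k$ and all $1\le k\le k_0$.*

1. *Every cluster has at most $K$ shards.*
2. *No two distinct shards with a common host both have at most $K$ surviving hosts.*
3. *Every shard has $d_i\le20pr$. Every group $v$, alive or not, has $0.9pD\le G(v,U)\le1.1pD$.*
4. *Every $w\in U$ has $|p\ell_w-1|\le C_1\varepsilon$.*

*Proof.* We have $(k_0/N)^r\ge N^{-0.9}/2$, so Lemma B.2 gives $F\le k_0$ with probability $1-O(N^{-1})$. For items 1, 3 and 4, we show failure probability $O(N^{-5})$ in the $p$-random model. This suffices, by (2) and a union bound over $k$.

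*Item 1.* A shard is near at most $2r^6$ others. So there are at most $N(2er^6)^K$ connected sets of $K+1$ shards.

In such a set, each shard has $n\ge r-K\lambda\ge3r/4$ hosts that it shares with no other member. If the shard is poor, fewer than $\frac23pn$ of these survive. By Lemma B.1, this has probability at most $2e^{-r\psi/72}\le2N^{-1/80}$. These events are independent for the $K+1$ shards. For $\delta\le0.001$, the total probability is at most

$$N\big(4er^6N^{-1/80}\big)^K\le N^{-5}.$$

*Item 2.* The event is monotone, so it suffices to treat $k=k_0$. There are at most $Nr^2$ pairs. A violating pair has at least $2r-\lambda$ hosts in total, and all but $2K$ of them have failed. Since $\lambda+2K\le r/2$, the probability is at most

$$Nr^2(2r)^{2K}x^{1.5r}\le(2r)^{2K+2}N^{-0.35}\le N^{-0.3}.$$

*Item 3.* The bound on $d_i$ is trivial if $p\ge1/20$. Otherwise $pr\ge xr\psi\ge0.85\ln N$, so $\Pr(d_i\ge20pr)\le2^{-20pr}\le N^{-11}$.

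For $G(v,U)$, apply Lemma B.1 with $a=\lambda$, $n=D$ and $u=0.1$. The exponent is $(r-1)r\psi/(600\lambda)\ge8\ln N$.

*Item 4.* Condition on $w\in U$. For $i\in T_w$, put

$$X_i=\frac{pr}{d_i}\,\mathbf 1\{i\text{ is not poor}\}\in[0,2],$$

so that $p\ell_w=\frac1r\sum_{i\in T_w}X_i$. Without the conditioning, the shares $1/d_i$ of a non-poor shard sum to $1$ over its surviving hosts. By symmetry among its $r$ hosts, the conditional mean of $X_i$ is therefore exactly $1-\pi$.

Write $d_i=1+Y$, with $Y\sim\mathrm{Bin}(r-1,p)$. Whether or not $i$ is poor,

$$|X_i-1|\le\min\Big\{1,\frac{2|d_i-pr|}{pr}\Big\}\le\min\Big\{1,\frac{2|Y-\mathbb EY|}{pr}\Big\}+\frac{2x}{pr}.$$

By Lemma B.1, the first term on the right is at least $t$ with probability at most $2e^{-t^2r\psi/48}$, for every $t>0$. The second term is at most $2(r\psi)^{-1/2}$, because $x\psi\le p$ and $pr\ge1$. So $X_i$ is sub-Gaussian at scale $(r\psi)^{-1/2}$:

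$$\mathbb Ee^{t(X_i-\mathbb EX_i)}\le e^{C_2t^2/(r\psi)}\qquad\text{for all real }t.$$

Finner's inequality (Finner, 1992) concerns nonnegative functions $Y_i$ of independent variables. If each variable affects at most $\lambda$ of the functions, then $\mathbb E\prod_i Y_i\le\prod_i(\mathbb EY_i^\lambda)^{1/\lambda}$. Each group $v\ne w$ affects at most $\lambda$ of the $X_i$. Hence

$$\mathbb E\exp\Big(t\sum_{i\in T_w}(X_i-\mathbb EX_i)\Big)\le e^{C_2\lambda t^2/\psi}.$$

A deviation of $(C_1-1)\varepsilon r$ thus has probability at most $2\exp(-(C_1-1)^2r\psi/(4C_2))$. This is at most $N^{-7}$ for large $C_1$. Now use (4) and a union bound over $w$. ∎

### B.3 Proof of Theorem 4.1

For $k=0$, all loads equal $1$. Let $1\le k<F$, and work on the event of Lemma B.3.

**The reservations succeed.** Take a poor shard with $1\le d_i\le K$. Every earlier shard in the order also has at most $K$ surviving hosts. By item 2, none of them shares a host with $i$.

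A poor shard with $d_i>K$ shares hosts with at most $K-1$ other poor shards, by item 1. So it too finds a free host.

**The reserved groups are sparse.** The poor shards within distance $2$ of a given shard lie in one cluster. So do those within distance $3$ of a given group. Consequently,

$$z_i\le K,\qquad G(w,Z)\le\lambda K,\qquad T_w\text{ contains at most }K\text{ poor shards}.\tag{5}$$

For $w\notin Z$, we also have $\sum_{i\in T_w}z_i=G(w,Z)$.

**Part (a).** A reserved group has load $1\le1/p$. A non-poor shard has $d_i':=d_i-z_i\ge pr/4$ unreserved surviving hosts, and

$$0\le\frac1{d_i'}-\frac1{d_i}\le\frac{8z_i}{(pr)^2}.\tag{6}$$

So an unreserved survivor $w$ has load at most

$$\ell_w+\frac{8\lambda K}{(pr)^2}\le\frac{1+C_1\varepsilon+2\varepsilon^2}{p}.$$

**Part (b).** Shard $i$ is poor exactly when $d_i<\lceil pr/2\rceil$. This threshold is monotone in $k$ and takes at most $r$ values. While it stays constant, the set of poor shards only grows.

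Let $P$ be the set of shards that are poor at some $k\le k_0$. By (4) and the monotone form of (2), $\mathbb E|P|\le4rN^{0.9625}$. So $|P|\le N^{0.97}$, except with probability at most $N^{-0.005}$.

Suppose the failed group hosts no shard of $P$, and the threshold does not change. Then the poor shards and their surviving hosts are unchanged, and so are the reservations. Every other shard is split among the same hosts as before, or among one fewer. The failure is therefore waste-free.

At most $r|P|+r\le N^{0.98}$ failures are not of this kind. By Lemma B.2, $F>N^{0.99}$ with probability at least $1-N^{-1}$. This proves (b). ∎

### B.4 Conductance after Failures

**Lemma B.4.** *Let $\Phi\ge C\varepsilon$ and $1\le k\le k_0$, and let $U$ be $p$-random. With probability $1-O(N^{-5})$, every $R\subseteq U$ with $|R|\le|U|/2$ satisfies*

$$G(R,U\setminus R)\ge\gamma\Phi pD|R|.$$

*Proof.* Let $\mathcal D$ be the event that $0.9pD\le G(v,U)\le1.1pD$ for all $v$. We showed above that it fails with probability $O(N^{-5})$. Call a set $Q$ of groups *$n$-sparse* if

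$$|Q\cap U|\ge\frac n2,\qquad|U\setminus Q|\ge\frac n2,\qquad G(Q\cap U,U\setminus Q)<\frac{\Phi pDn}{48}.$$

**Step 1: a fixed set is unlikely to be sparse.** We claim that, for fixed $Q$ and $n$,

$$\Pr(\mathcal D\text{ holds and }Q\text{ is }n\text{-sparse})\le4\exp(-\gamma\Phi\psi n/p).\tag{7}$$

Let $q=\min\{|Q|,N-|Q|\}$. We may assume $q\ge n/2$, as otherwise $Q$ cannot be $n$-sparse.

Suppose first that $q<n/(12p)$. Then $p<1/6$, so $\psi\le2p$. The smaller side must contain at least $n/2\ge6pq$ survivors. This has probability at most $2^{-n/2}$, which implies (7) because $\Phi\le1$.

Otherwise, $W:=G(Q,Q^c)\ge\Phi Dn/(12p)$. Reveal $U\cap Q$. By Lemma B.1 with $a=D$, the sum $Y_1=G(Q\cap U,Q^c)$ exceeds $pW/2$, except with probability at most $2e^{-W\psi/(24D)}$.

Assume that it does. Assume also that $G(v,Q\cap U)\le1.1pD$ for all $v\notin Q$. This condition is implied by $\mathcal D$ and depends only on $U\cap Q$.

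Now reveal $U\setminus Q$, and apply Lemma B.1 with $a=1.1pD$. Except with probability at most $2e^{-W\psi/(53D)}$,

$$G(Q\cap U,U\setminus Q)>pY_1/2>p^2W/4\ge\Phi pDn/48.$$

Since $53\cdot12<700$, this proves (7).

**Step 2: a violating set has a short description.** Suppose that $\mathcal D$ holds, and that $R\subseteq U$ violates the lemma. Put $n=|R|$.

Each $v\in R$ has $G(v,U\setminus R)\ge0.9pD-\lambda n$. A violation therefore forces $n\ge pD/(2\lambda)$. Put

$$s=\Big\lceil\frac{28\lambda n}{\gamma\Phi pD}\Big\rceil\le\frac{29\lambda n}{\gamma\Phi pD}.\tag{8}$$

Draw $y_1,\dots,y_s$ independently and uniformly from $R$, and define

$$\widehat G(v)=\frac ns\sum_{j=1}^sG(v,y_j),\qquad Q=\{v:\widehat G(v)\ge pD/2\}.$$

Here $v$ ranges over all $N$ groups. The estimate $\widehat G(v)$ has mean $G(v,R)$ and variance at most $\lambda nG(v,R)/s$.

Call $v\in U$ *crossing* if it has weight at least $0.2pD$ to the opposite side of the cut $(R,U\setminus R)$. There are at most $10\gamma\Phi n$ crossing groups. A non-crossing $v\in U$ has $G(v,R)\ge0.7pD$ if $v\in R$, and $G(v,R)<0.2pD$ otherwise.

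By Chebyshev's inequality, the expected number of non-crossing groups in $(Q\cap U)\triangle R$ is at most

$$\sum_{v\in U}\frac{\lambda n\,G(v,R)}{s\,(0.2pD)^2}\le\frac{28\lambda n^2}{s\,pD}\le\gamma\Phi n.$$

So some sample gives $|(Q\cap U)\triangle R|\le11\gamma\Phi n\le n/2$. Moving one group across a cut changes its weight by at most $1.1pD$. Thus

$$G(Q\cap U,U\setminus Q)\le13.1\,\gamma\Phi pDn<\Phi pDn/48.$$

Both $R$ and $U\setminus R$ have at least $n$ elements, so $Q$ is $n$-sparse.

**Step 3: union bound.** The set $Q$ is determined by $n$ and $(y_1,\dots,y_s)$, with no further reference to $U$. For each $n$, there are therefore at most $N^s$ candidates. By (8) and (3), the exponent in (7) satisfies

$$\frac{\gamma\Phi\psi n}{p}\ge\frac{\gamma^2\Phi^2D\psi}{29\lambda}\,s\ge\frac{0.9\gamma^2}{58}\Big(\frac\Phi\varepsilon\Big)^2s\ln N\ge10s\ln N$$

when $C$ is large. Summing over the candidates and over $n$ gives at most $4N^{-8}$. ∎

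### B.5 Proof of Theorem 4.2

By (2), Lemma B.4 holds for all $U_k$ with $1\le k\le k_0$, with probability $1-O(N^{-3})$. Work on this event and that of Lemma B.3. Fix $1\le k<F$, put $U=U_k$, and make the reservations of Algorithm 1. Let $V=U\setminus Z$.

**Filling the reserved groups.** Each $z\in Z$ stores $t_z\ge r/2$ non-poor shards. Give it a share $x/(pt_z)\le2/(pr)$ of each of them. Together with its poor shard, it now has load exactly $1+x/p=1/p$.

A non-poor shard is left with mass $m_i$, where

$$1\ge m_i\ge1-\frac{2z_i}{pr}\ge\frac12.$$

The total remaining mass is $N-|Z|/p=|V|/p$. It suffices to place this mass on $V$ with maximum load $1/p$.

**A nearly balanced assignment.** Split each $m_i$ equally among the $d_i'$ hosts of $i$ in $V$. Let $y(R)$ denote the total load on $R\subseteq V$.

By (6) and the bounds on $m_i$, we have $|m_i/d_i'-1/d_i|\le8z_i/(pr)^2$. By (5) and item 4 of Lemma B.3, every load is within $C_3\varepsilon/p$ of $1/p$. Also $y(V)=|V|/p$. Applying the load bound to the smaller of $R$ and $V\setminus R$ gives

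$$y(R)\le\frac{|R|+C_3\varepsilon n}{p},\qquad n:=\min\{|R|,|V\setminus R|\}.\tag{9}$$

**Hall's condition.** Put $a_i=|H_i\cap R|$ and $b_i=|H_i\cap(V\setminus R)|$. Let $M(R)$ be the remaining mass of the non-poor shards with $b_i=0$. A non-poor shard with $b_i>0$ contributes to $y(R)$ the amount

$$\frac{m_ia_i}{d_i'}\ge\frac{m_ia_ib_i}{(d_i')^2}\ge\frac{a_ib_i}{800p^2r^2}.$$

Therefore

$$M(R)\le y(R)-\frac1{800p^2r^2}\sum_{i\text{ not poor}}a_ib_i.\tag{10}$$

Apply Lemma B.4 to the smaller of $R$ and $V\setminus R$. By (5), edges to $Z$ account for weight at most $\lambda Kn$. Poor shards account for at most $Kprn/2$. Each of these is at most $K\varepsilon^2pDn$. Hence, for large $C$,

$$\sum_{i\text{ not poor}}a_ib_i\ge(\gamma\Phi-2K\varepsilon^2)pDn\ge\frac{\gamma\Phi pr^2n}{4}.$$

Combining this with (9) and (10),

$$M(R)\le\frac{|R|}p+\Big(C_3\varepsilon-\frac{\gamma\Phi}{3200}\Big)\frac np\le\frac{|R|}p.$$

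Hall's theorem gives $L(U_k)\le1/p$, and (1) gives equality. The micro-batch statement follows from Sec. 2.3. ∎

### B.6 Proof of Theorem 4.4

Let $k_1=\lfloor N^{1-1/(r+1/2)}\rfloor$ and $x_1=k_1/N$. By Lemma B.2, $F\le k_1$ with probability $1-o(1)$. Write $\Gamma(A)$ for the neighborhood of $A$ in the incidence graph. By Hall's theorem, we must show that every set $A$ of shards has at least $p|A|$ surviving hosts.

**Small sets.** Let $2\le a=|A|\le N/2$. If $a<r/h$, then $A\cup\Gamma(A)$ spans a forest, so $|\Gamma(A)|-a\ge(r-2)a+1\ge r$. Together with expansion, this gives $|\Gamma(A)|-a\ge\max\{r,ha\}$ in all cases.

Having fewer than $a$ surviving hosts thus requires at least $\max\{r,ha\}+1$ failures among at most $ra$ groups. The probability that this happens in $U_{k_1}$, for some $A$ connected through shared hosts, is at most

$$\sum_{a\ge2}N(er^2)^a2^{ra}x_1^{\max\{r,ha\}+1}=O(Nx_1^{r+1})=o(1).$$

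Outside this event, take any $k<F$. A single shard has a surviving host, and different components have disjoint hosts. So every $A$ with $|A|\le N/2$ has at least $|A|$ surviving hosts.

**Large sets.** Let $|A|>N/2$, and let $B$ be the complement of $\Gamma(A)$. Regularity gives $|B|<N/2$. Since $\Gamma(B)$ avoids $A$, expansion gives $(1+h)|B|\le N-|A|$. As $p\to1$, the number of surviving hosts of $A$ is at least

$$pN-\frac{N-|A|}{1+h}\ge p|A|.\qquad∎$$

### B.7 Proof of Proposition 4.5

**(a)** With probability $1-O(r^4/N)$, the differences $g_a-g_b$ for $a\ne b$ are nonzero and distinct. This gives $\lambda=1$. The eigenvalues of $G$ are $|\hat g(t)|^2-r$, where $\hat g(t)=\sum_ae^{2\pi itg_a/N}$.

Fix $t\ne0$. The summands are independent uniform $N$-th roots of unity. If $|\hat g(t)|>(1-\eta)r$, more than half of them lie within angle $\pi\sqrt\eta$ of $\arg\hat g(t)$. These then lie within angle $2\pi\sqrt\eta$ of one summand. The probability of this is at most

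$$r2^r(3\sqrt\eta)^{r/2-1}\le N^{-2}$$

for a small enough constant $\eta=\eta(\alpha)$.

After a union bound over $t$, the second eigenvalue of $G$ is at most $(1-\eta)D$. Hence $G(R,R^c)\ge\eta D|R|(N-|R|)/N$, and $\Phi\ge\eta/2$.

**(b)** By Lemma B.2, $\Pr(F\le N/2)\le1/N$. An optimal ruler has length $g=O(r^2)=o(\sqrt N)$ (Erdős and Turán, 1941). Cut the cycle into two halves.

At $k=N/2$, the number of survivors in the first half is hypergeometric, with mean $N/4$ and variance $\Theta(N)$. So with probability $1-o(1)$, one half has fewer than $N/4-g$ survivors. The $N/2$ shards of that half have at most $g$ hosts outside it. They have fewer than $N/4$ surviving hosts, so $L(U_k)>2$. ∎

### B.8 Proof of Theorem 4.3

**Construction.** Take a large prime $M$ and a prime $q\in[5\ln M,11\ln M]$. Put $r=q+1$, $n=q^2+q+1$ and $N=nM$. Then $D=n-1$ and $r\ge4\ln N$. By Prop. 4.5(a), fix a ruler $g_1,\dots,g_r\in\mathbb Z_M$ whose placement has conductance at least an absolute constant $\phi>0$.

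In the projective plane of order $q$, choose a set $Y$ of $\lfloor n/(12\sqrt r)\rfloor$ lines, with at most $r/4$ of them through any point. A random choice fails with probability at most $n2^{-r/4}<1$.

Groups are pairs (point, $j$) and shards are pairs (line, $j$), with $j\in\mathbb Z_M$. We call $j$ the *sheet*. Let the line $l$ have points $v_1,\dots,v_r$. The hosts of $(l,j)$ are the groups $(v_t,j)$ if $l\notin Y$, and the groups $(v_t,j+g_t)$ if $l\in Y$. The incidence graph is a lift of that of the plane, so it is $r$-regular with $\lambda=1$.

**Conductance.** Let $|R|\le N/2$ and $\beta=G(R,R^c)$. Let $R'$ be the union of the sheets in which $R$ holds a strict majority.

A group is adjacent to all but at most $D/4$ of the other groups in its sheet. So each group in $R\triangle R'$ has at least $D/4$ cut edges within its sheet, and $|R\triangle R'|\le4\beta/D$. It follows that $G(R',R'^c)\le5\beta$.

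Each line of $Y$ contributes a copy of the ruler's overlap graph on the sheets. Thus

$$5\beta\ge\frac{|Y|}n\,\phi D\min\{|R'|,N-|R'|\}\ge\frac{|Y|}n\,\phi\,(D|R|-4\beta).$$

Hence $\Phi\ge\phi|Y|/(9n)=\Omega(r^{-1/2})$.

**Imbalance.** Generate the failure order from independent uniform lifetimes. Observe the survivors $U$ at the time when each group is alive with probability $p=2\ln N/r\le1/2$. With probability $1-o(1)$, there is no wipe-out and $|U|\ge(1-N^{-1/3})pN$.

Klein and Young (2015) show that

$$\Pr\big(\mathrm{Bin}(n,p)\le(1-u)pn\big)\ge e^{-9u^2pn}$$

whenever $p,u\le1/2$ and $u^2pn\ge3$. Take $u=1/(6\sqrt r)$. Then the right side is at least $N^{-1/2}$.

There are $N^{1-o(1)}$ independent sheets. So with probability $1-o(1)$, some sheet has at most $(1-u)pn$ survivors. At least $(1-u/2)n$ shards are hosted only in that sheet. Therefore

$$L(U)\ge\frac{1+u/2}{p}\ge\Big(1+\frac1{13\sqrt r}\Big)\frac N{|U|}.\qquad∎$$

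### B.9 Proof of Theorem 4.6

Measure time in units of $Nm$. Each group then fails at rate $1$, and a restart takes time $\rho$.

Let $\theta(x)=(\rho-\ln(1-x))/x$. Its derivative has the sign of $x/(1-x)+\ln(1-x)-\rho$, which is increasing in $x$ and vanishes at $x^\star$. So $\theta$ decreases up to $x^\star$ and increases afterwards, with $\theta(x^\star)=J^\star$.

Thus $J_r=\theta(x^\circ)$, where $x^\circ=\min\{x^\star,N^{-1/r}\}$. This proves the last assertion of the theorem.

**Every scheme has an early wipe-out.** Condition on the stored pieces. We may assume that each has a host. Let $F$ be the first failure count at which some piece has none left.

Weighted by size, a piece has at most $r$ hosts on average. If the pieces with at most $r$ hosts have total size $\mu$, then $\mu+(r+1)(N-\mu)\le rN$. Hence $\mu\ge N/r$.

Choose such pieces greedily, each time discarding all pieces that share a host with the chosen one. Each choice discards size at most $r^2$. We obtain at least $N/r^3$ disjoint host sets of size at most $r$.

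Put $k_2=N(r^4/N)^{1/r}$. For $k\ge k_2$, Lemma B.2 gives $\Pr(F>k)\le2e^{-r(k/k_2)^r}\le2e^{-rk/k_2}$. Summing over $k$,

$$\mathbb EF\le(1+o(1))k_2=(1+o(1))N^{1-1/r}.\tag{11}$$

**Lower bound.** Let $\tau$ be the earlier of the restart time and the wipe-out time. Let $\kappa_t$ count the failures up to time $t$, and put $\kappa=\kappa_\tau\le F$. While some group is alive, both

$$\kappa_t-\int_0^t(N-\kappa_s)\,ds\qquad\text{and}\qquad\sum_{j<\kappa_t}\frac1{N-j}-t$$

are martingales.

Training advances at speed at most $(N-\kappa_t)/N$. By optional stopping, the expected progress is at most $\mathbb E\kappa/N$. Put $y=\mathbb E\kappa/(N+1)$. Optional stopping and Jensen's inequality also give

$$\mathbb E\tau=\mathbb E\sum_{j<\kappa}\frac1{N-j}\ge\mathbb E\Big[-\ln\Big(1-\frac\kappa{N+1}\Big)\Big]\ge-\ln(1-y).$$

So $J\ge\theta(y)/(1+1/N)$.

If $y\le N^{-1/r}$, then $\theta(y)\ge J_r$. Otherwise, (11) gives $y=(1+o(1))N^{-1/r}$. The numerator of $\theta$ is increasing, so $\theta(y)\ge(1-o(1))\theta(N^{-1/r})\ge(1-o(1))J_r$.

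**Upper bound.** Let $\kappa$ now be the planned failure count in the theorem. Since $\rho\ge1/N$, we have $J^\star-1\ge\sqrt{2/N}$, and so $Nx^\circ\to\infty$. Also $r^{1/r}\to1$. Hence

$$(1-o(1))x^\circ\le\kappa/N\le x^\circ.$$

By Lemma B.2, $\Pr(F\le\kappa)\le1/r$.

Run Algorithm 1 until failure $\kappa$, then save a checkpoint and restart. If a wipe-out comes first, or the guarantee of Thm. 4.1(a) fails, restart at once and discard the epoch. This exceptional event has probability $o(1)$. It depends only on the failure order, which is independent of the times between failures.

The expected progress retained is therefore at least

$$(1-o(1))\sum_{j<\kappa}\frac1{N-j}\cdot\frac{N-j}{(1+C\varepsilon)N}=(1-o(1))\,x^\circ.$$

The expected epoch length is at most

$$\rho+\sum_{j<\kappa}\frac1{N-j}\le\rho-\ln(1-x^\circ).$$

Dividing gives $J\le(1+o(1))\theta(x^\circ)=(1+o(1))J_r$. ∎
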